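# How Much State Is Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must be remembered about a learning state to decide whether a numerical approximation is adequate for it? Peng et al. (2026) condense a von Mises–Fisher softmax state into a scalar tolerance. This test is sufficient, but it can reject approximations that cause no learning error at all. We determine how far any finite record of the state can close this gap. Let $\Lambda$ be the ratio of the score allowance to the learning-error budget. Deciding adequacy up to a factor of two requires $\Theta(\Lambda)$ bits for the loss, $\Theta(\Lambda\log\Lambda)$ bits for the probabilities, and $\Theta(\Lambda^2)$ bits for the prediction. Reporting the size of the probability error requires $\Theta(\Lambda^{4/3})$ bits. For the feature gradient, no finite record suffices under an allowance alone. If the ratio error is also Lipschitz, the optimal size in dimension $p$ is $\Theta(\min\{\Lambda\sqrt p,\Lambda^{4/3}\})$. The upper bounds hold for any number of classes and for the full nonlinear errors. The decision lower bounds hold even if only approximations with exactly zero learning error must be accepted.

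## 1 Introduction

A learning objective does not feel all numerical errors equally. Peng et al. (2026) quantify this for softmax cross-entropy with von Mises–Fisher (vMF) scores. They propagate the error of a shared special function to the loss, probabilities, prediction and feature gradient. Inverting their bounds gives a tolerance for each state.

Two of their observations suggest that one number leaves much out. First, a large error can cancel as a common score shift while a smaller error changes the loss. Second, reassigning probabilities to classes changes adequacy even when the target probability, entropy and top-two margin are fixed. These examples leave open whether a somewhat longer list of statistics would suffice.

We therefore ask: **how many bits about a state are needed to judge every approximation within a given allowance?** The record is written before the approximation is chosen, as happens when a state is saved for testing later implementations. It may be any function of the state, and its reader knows the approximation error exactly. A lower bound in this model applies to every choice of statistics.

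Our contributions are:

1. We construct large families of states that all need different records. For the loss, probabilities and prediction, the members differ only in how fixed lists of probabilities, radii and concentrations are paired.
2. We give records of matching size, with no logarithmic loss. For the loss and probabilities, they improve on the order $\Lambda^2$ obtained by quantizing the state in Wasserstein distance.
3. We determine how the gradient record depends on the dimension and on the smoothness of the ratio error. Dimension matters above Hölder exponent $1/2$ and is irrelevant below it.

## 2 Problem Setup and Instantiation

### 2.1 Paired realizations at a vMF state

We use the model of Peng et al. For $p\ge5$ and $\nu=p/2-1$, let $\Phi(x)=\log I_\nu(x)-\nu\log x$. Its derivative is the Bessel ratio $R\in[0,1]$.

A state has a feature $f\in\mathbb R^p$, a temperature $\tau$, a target $y$, and finitely many classes. Class $j$ has a unit direction $\mu_j$, a concentration $k_j$ and a bias $c_j$. Put

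$$v_j=k_j\mu_j+f/\tau,\qquad r_j=\|v_j\|,\qquad u_j=v_j/r_j,$$

$$q_j=\Phi(r_j)-\Phi(k_j)+c_j,\qquad P=\operatorname{softmax}(q),\qquad L=-\log P_y.$$

Fix $K\ge H>0$. We consider all states in dimension $p$ whose radii and concentrations lie in $[K,K+H]$. Write $\rho_j=(r_j-K)/H$ and $\kappa_j=(k_j-K)/H$.

A paired realization with allowance $b$ replaces $(\Phi,R)$ by $(F,F')$, where $F$ is continuously differentiable, $F'(0)=0$ and $|F'-R|\le b$. Hats denote the resulting quantities. With $d=bH$, the function $E(x)=(F-\Phi)(K+Hx)-(F-\Phi)(K)$ ranges over exactly

$$\mathcal A=\{E\in C^1[0,1]:E(0)=0,\ |E'|\le d\}.$$

For $0<\alpha\le1$, the subclass $\mathcal A_\alpha$ also requires $|E'(x)-E'(x')|\le d|x-x'|^\alpha$.

The score errors are $e_j=E(\rho_j)-E(\kappa_j)\in[-d,d]$. Let $Z=\sum_jP_je^{e_j}$, and let $*$ be the first class maximizing $q_j$. The loss error, total variation error and prediction error are

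$$\Delta_L=|\log Z-e_y|,\qquad \Delta_P=\frac1{2Z}\sum_jP_j|e^{e_j}-Z|,\qquad \Delta_M=\max_j\widehat q_j-\widehat q_*. \tag{1}$$

Thus $\Delta_M$ is the amount by which the exact winner is overtaken. We remove the coordinate scale from the gradient error by setting $\Delta_g=\tau\|\nabla_f\widehat L-\nabla_fL\|$. Differentiation gives

$$\Delta_g=\Big\|\sum_jP_j\Big(\frac{e^{e_j}}Z-1\Big)R(r_j)u_j+\sum_jP_j\frac{e^{e_j}E'(\rho_j)}{ZH}u_j-\frac{E'(\rho_y)}Hu_y\Big\|. \tag{2}$$

### 2.2 Contracts and profiles

An encoder maps each state to an $N$-bit *record*. A decoder receives the record and $E$. Fix a budget $\epsilon$ and a quantity $G\in\{L,P,M,g\}$. The following requirements must hold for every state and every admissible $E$.

- A **contract** accepts when $\Delta_G\le\epsilon/2$ and rejects when $\Delta_G>\epsilon$.
- A **profile** outputs a bound $B$ with $\Delta_G\le B\le\Delta_G+\epsilon/2$.

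Let $N_G$ and $N_G^+$ be the least sizes of a contract and a profile. The test $B\le\epsilon$ turns a profile into a contract, so $N_G\le N_G^+$.

Set $\Lambda=d/\epsilon$. When $\Lambda$ is below a suitable constant, the geometry-only bounds of Peng et al. certify every state, and no record is needed. Hence $\Lambda$ measures how far we go beyond that guarantee.

Throughout, $d\le1/100$ and $\Lambda$ exceeds a sufficiently large constant. Constants are absolute, except that those for the gradient may depend on $H$ and $\alpha$.

**Theorem 1 (Optimal record sizes).** *Over $\mathcal A$, the sizes are:*

| Quantity | Contract $N_G$ | Profile $N_G^+$ |
|---|---|---|
| Loss | $\Theta(\Lambda)$ | $\Theta(\Lambda)$ |
| Probabilities | $\Theta(\Lambda\log\Lambda)$ | $\Theta(\Lambda^{4/3})$ |
| Prediction | $\Theta(\Lambda^2)$ | $\Theta(\Lambda^2)$ |
| Gradient | $\infty$ | $\infty$ |

*Over $\mathcal A_\alpha$,*

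$$N_g\asymp N_g^+\asymp\begin{cases}\Lambda^{1/\alpha},&0<\alpha<1/2,\\[2pt] \min\{p^{1-1/(2\alpha)}\Lambda^{1/\alpha},\ \Lambda^{4/(1+2\alpha)}\},&1/2<\alpha\le1.\end{cases}$$

*At $\alpha=1/2$, both gradient sizes are $\Lambda^{2+o(1)}$.*

The theorem follows from Propositions 2–6 below.

## 3 From Class Pairings to Lower Bounds

### 3.1 Errors that are exactly harmless

Call a family of states *separated* for $G$ if, for any two members, some admissible $E$ gives $\Delta_G=0$ at one and $\Delta_G>\epsilon$ at the other. A contract must give all members different records. This remains true if it need only accept errors equal to zero.

**Proposition 2 (Separated pairings).** *Over $\mathcal A$, there are separated families of size $2^{\Omega(\Lambda)}$ for $L$, of size $2^{\Omega(\Lambda\log\Lambda)}$ for $P$, and of size $2^{\Omega(\Lambda^2)}$ for $M$.*

*For $L$ and $M$, the members share their geometry and differ by rearranging the non-target probabilities. For $P$, they share their probabilities and radii, and their concentrations are rearranged.*

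In particular, target probability, entropy and top-two margin are constant within each family.

### 3.2 The size of the probability error

**Proposition 3 (Distinguishable rearrangements).** *There are $2^{\Omega(\Lambda^{4/3})}$ states with common geometry, differing by rearrangement of the non-target probabilities, such that any two have values of $\Delta_P$ more than $\epsilon$ apart for some $E\in\mathcal A$.*

To see the exponent, place classes on an $m\times m$ grid of radii and concentrations. Their probabilities carry about $m^2$ bits. A shared primitive offers only about $2m$ free values, each of size $d/m$. It can correlate with a sign pattern on the grid only to relative order $m^{-1/2}$. The pattern is therefore visible until $dm^{-3/2}\asymp\epsilon$, that is, until $m^2\asymp\Lambda^{4/3}$.

### 3.3 Class directions

**Proposition 4 (Separated directions).** *Over $\mathcal A$, there is an infinite separated family for $g$. Over $\mathcal A_\alpha$, there is $c>0$ such that, for every integer $1\le n\le\min\{p-1,(c\Lambda)^{2/(1+2\alpha)}\}$, some separated family for $g$ has size*

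$$2^{\Omega(n^{1-1/(2\alpha)}\Lambda^{1/\alpha})}.$$

The best choice is $n=1$ when $\alpha\le1/2$, and the largest allowed $n$ otherwise. Appendix B proves Propositions 2–4.

## 4 From Learning States to Short Records

### 4.1 Loss, probabilities and prediction

**Proposition 5 (Records for score errors).** *Over $\mathcal A$,*

$$N_L^+\lesssim\Lambda,\qquad N_P\lesssim\Lambda\log\Lambda,\qquad N_P^+\lesssim\Lambda^{4/3},\qquad N_M^+\lesssim\Lambda^2.$$

These quantities read the weighted points $(\rho_j,\kappa_j)$ in different ways. The loss integrates products $\phi(\rho)\psi(\kappa)$. Total variation integrates absolute differences, as a graph cut does. The prediction takes a maximum, which can isolate a single point.

### 4.2 Feature gradients

**Proposition 6 (Records for ratio errors).** *Over $\mathcal A_\alpha$, the size $N_g^+$ satisfies the upper bounds in Theorem 1.*

Only the norm of the gradient error is needed. The encoder can therefore rotate the class directions so that coarse scales occupy few coordinates. This is why the size stops growing with $p$. Appendices C and D give the proofs.

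## 5 Discussion and Scope

**What a longer record buys.** An $N$-bit record can recognize all harmless approximations up to $\Lambda\asymp N$ for the loss, $\Lambda\asymp N/\log N$ for the probabilities, and $\Lambda\asymp\sqrt N$ for the prediction. No fixed list of finite-precision statistics works for all $\Lambda$.

**What the lower bounds cover.** They concern worst-case states and records that serve all admissible realizations. They do not restrict a procedure that keeps the full state. For one realization fixed in advance, a single bit records adequacy.

**What remains open.** We bound storage and make no claim about encoding or decoding time. At $\alpha=1/2$ we determine the gradient exponent but not the exact order.

## Reproducibility Statement

The results are theoretical. The appendices contain the proofs and state the published results they use.

## AI Use Statement

This manuscript, including its proofs, was produced by an AI system.

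## Appendix A. Related Work

**Softmax certificates and summaries.** Peng et al. (2026) supply the model, the cancellation example and the rearrangement experiment that motivate our constructions. They do not bound the size of a sufficient summary. Rezazadeh and Gholami Davoodi (2026) optimize softmax objectives exactly over independent score intervals. He and Yu (2026) study summaries of attention states. Here the input that arrives after the summary is the error function of a shared primitive.

**Sketching.** Andoni et al. (2016) and Carlson et al. (2019) prove lower bounds for sketching all cuts of a graph. Our probability lower bounds adapt their principle that accurate cut values nearly determine a graph. The sign estimate in Lemma 7 goes back to Littlewood (1930). Our probability contract applies the sparsifiers of Batson et al. (2012). Alon and Klartag (2017) compress individual inner products, whereas our gradient record must preserve norms of weighted sums.

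**Metric entropy.** Lemma 9 is Maurey's empirical method (Pisier, 1981) combined with Dudley's bound. Dividing accuracy among scales, as in Lemma 8, is standard in work on convex hulls (Carl et al., 1999; Siegel and Xu, 2024). The diagonal rescaling in Lemma 10 is a Pietsch-type factorization. Our contribution is the matching bounds of Theorem 1, together with the decompositions and vMF constructions that yield them.

## Appendix B. Proofs of the Lower Bounds

### B.1 Building states and errors

Any points $(\rho_j,\kappa_j)\in[0,1]^2$ and any positive probability vector occur in some state. Take $\|f\|/\tau=H$. Since $K\ge H$, we have $|k_j-H|\le r_j\le k_j+H$, so the angle between $\mu_j$ and $f$ can be chosen to produce $r_j$. The biases then set the scores.

Next take nodes $1/\ell,2/\ell,\dots,1$. Any values of magnitude at most $d/(3\ell)$ at these nodes are attained by some $E\in\mathcal A$. Join consecutive values, starting from $E(0)=0$, by rescaled copies of $3x^2-2x^3$. The slope is at most $\frac32\cdot\frac{2d}3=d$.

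**Lemma 7 (Sign matrices).** *For large $m$ and $1\le n\le m$, there are $2^{\Omega(nm)}$ matrices in $\{\pm1\}^{n\times m}$ of operator norm at most $6\sqrt m$, any two of which differ in at least $nm/4$ entries. For any two of them, $S$ and $S'$, there are sign vectors $\zeta,\xi$ with*

$$\zeta^\top(S-S')\xi\ge m\sqrt n/4.$$

*Proof.* A standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt m$. By Jensen's inequality, a random sign matrix has expected norm at most $\sqrt{\pi/2}$ times this. So at least half of all sign matrices have norm at most $6\sqrt m$. By Hoeffding's inequality, a Hamming ball of radius $nm/4$ contains at most a fraction $e^{-nm/8}$ of all sign matrices. Greedy selection gives the family.

Suppose column $i$ of $S-S'$ has $n_i\le n$ nonzero entries. For random $\zeta$, Khintchine's inequality gives

$$\mathbb E\|(S-S')^\top\zeta\|_1\ge\frac2{\sqrt3}\sum_i\sqrt{n_i}\ge\frac2{\sqrt{3n}}\cdot\frac{nm}4\ge\frac{m\sqrt n}4.$$

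Fix a $\zeta$ attaining at least this value, and choose $\xi$ to match the signs of $(S-S')^\top\zeta$. ∎

In B.2 and B.3, the target sits at $(\rho_y,\kappa_y)=(0,0)$, so $e_y=0$. We use at most $4m$ nodes and put $a=d/(100m)$. Every prescribed node value has magnitude at most $3a$ and is therefore attainable.

### B.2 Proof of Proposition 2

**Loss.** Take sign vectors $S$ from Lemma 7 with $n=1$. Give the target probability $1/2$. The other classes are indexed by $\pm1,\dots,\pm m$. They have $\kappa=0$, distinct radius nodes, and probabilities

$$P_{\pm i}=\frac{2\pm S_i}{8m}.$$

Given $S$, choose $E$ so that $e^{e_{\pm i}}=1+a(1\mp2S_i)$. At the state indexed by $S'$,

$$Z-1=\frac a{2m}\sum_i(1-S_iS_i').$$

The loss error is zero when $S'=S$ and at least $\log(1+a/4)$ otherwise. Taking $m$ to be a small multiple of $\Lambda$ separates the family.

**Probabilities.** Let $m$ be even. Take $m$ radius nodes and $m$ other nodes for concentrations. For a permutation $\sigma$, class $i$ uses radius node $i$ and concentration node $\sigma(i)$. It has probability $1/(2m)$, and the target has probability $1/2$.

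At most $m!/(m/2)!$ permutations agree with a given one in at least $m/2$ places. Hence there are $(m/2)!$ permutations that pairwise differ in at least $m/2$ places.

Take two of them, $\sigma$ and $\sigma'$. For signs $\xi_l$, set $E=a\xi_l$ at concentration node $l$ and $E=a\xi_{\sigma(i)}$ at radius node $i$. All score errors vanish at state $\sigma$. At state $\sigma'$ they equal $a(\xi_{\sigma(i)}-\xi_{\sigma'(i)})$. By averaging over $\xi$, we can make at least $m/4$ of them nonzero. Then

$$2Z\Delta_P=\frac12|1-Z|+\frac1{2m}\sum_i|e^{e_i}-Z|\ge\frac1{2m}\sum_i|e^{e_i}-1|\gtrsim a.$$

Again take $m$ to be a small multiple of $\Lambda$.

**Prediction.** Use the same nodes, with one class for each pair $(i,l)\in[m]^2$. For each set $T\subset[m]^2$ of size $m^2/2$, put

$$q_{il}-q_y=\begin{cases}-3a/2,&(i,l)\in T,\\-5a/2,&(i,l)\notin T.\end{cases}$$

For $T\ne T'$, pick $(i,l)\in T'\setminus T$. Set $E=a$ at radius node $i$, $E=-a$ at concentration node $l$, and $E=0$ at the other nodes. Class $(i,l)$ gains $2a$, and every other class gains at most $a$.

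At state $T$ the target still wins, with margin at least $a/2$. At state $T'$ it is overtaken by $a/2$. This separates $2^{\Omega(m^2)}$ states, with $m$ a small multiple of $\Lambda$. ∎

### B.3 Proof of Proposition 3

Apply Lemma 7 with $n=m$. Extend each matrix to indices $i,l\in\{\pm1,\dots,\pm m\}$ by making it odd in each index. Use $2m$ radius nodes, $2m$ other nodes for concentrations, and one class per pair, with

$$P_{il}=\frac{2+S_{il}}{16m^2},\qquad P_y=\frac12.$$

Exactly half of the extended entries are positive, so these vectors are rearrangements of one another.

Given $S\ne S'$, take $\zeta,\xi$ from the lemma and extend them oddly. Choose $E$ so that $e_{il}=a(\zeta_i-\xi_l)$. In every state, the array $(P_{il})$ has constant row and column sums. Hence $\sum P_{il}e_{il}=0$ and $Z=1+O(a^2)$. Since $|e_{il}|=a(1-\zeta_i\xi_l)$,

$$2\Delta_P=\sum_{i,l}P_{il}|e_{il}|+O(a^2)=\frac a2-\frac a{4m^2}\zeta^\top S\xi+O(a^2).$$

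Here the matrix product uses positive indices only. The same formula holds for $S'$, so the two errors differ by at least

$$\frac a{32\sqrt m}-O(a^2)\gtrsim dm^{-3/2}.$$

This exceeds $\epsilon$ when $m$ is a small multiple of $\Lambda^{2/3}$. There are $2^{\Omega(m^2)}$ states, and a profile must give them different records. ∎

### B.4 Proof of Proposition 4

Let $\chi(x)=x(1-4x^2)^2$ on $[-1/2,1/2]$, and let $\chi=0$ elsewhere. Then $\chi(0)=0$, $\chi'(0)=1$, $|\chi'|\le1$, and $\chi'$ is Lipschitz.

**Allowance alone.** Take two equally likely classes: the target at $(0,0)$ and another class at $(\rho,0)$, with $0<\rho<1$. For $\rho'\ne\rho$ and small $h$, the function $E(x)=dh\,\chi((x-\rho')/h)$ lies in $\mathcal A$. By (2), it gives error zero at state $\rho$ and error $d/(2H)>\epsilon$ at state $\rho'$.

**Directions.** For $\mathcal A_\alpha$, let $m=\lfloor(c\Lambda/\sqrt n)^{1/\alpha}\rfloor$. The restriction on $n$ ensures that $m$ is large and $m\ge n$.

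Kashin's theorem (1977), in dual form, gives an absolute $c_0\in(0,1]$ and a matrix $W\in\mathbb R^{n\times2n}$ with unit columns such that $W[-1,1]^{2n}$ contains the Euclidean ball of radius $c_0\sqrt n$. For each $S$ from Lemma 7, form

$$W_S=[\,S/\sqrt n,\ W,\dots,W\,]$$

with $\lceil m/n\rceil$ copies of $W$. It has $\ell\le5m$ unit columns $w_i$.

Given $S\ne S'$, take $\zeta,\xi$ from the lemma. The vector $(c_0/6)S\xi/\sqrt n$ has norm at most $c_0m/\sqrt n$, so the copies of $W$ can cancel it. Thus $(c_0/6)\xi$ extends to a vector $z\in[-1,1]^\ell$ with

$$W_Sz=0,\qquad \|W_{S'}z\|=\frac{c_0\|(S-S')\xi\|}{6\sqrt n}\ge\frac{c_0m}{24\sqrt n}. \tag{3}$$

**States.** Write $f/\tau=Hu$ with $u$ a unit vector, and identify $\mathbb R^n$ with a subspace of $u^\perp$. Every class has concentration $K$. The target has probability $1/2$ and $\mu_y=u$, so $\rho_y=1$ and $u_y=u$.

Class $i\le\ell$ has probability $1/(2\ell)$ and $\rho_i=i/(4\ell)$. Choose $\mu_i$ in the plane of $u$ and $w_i$ so that $u_i=\cos\theta_i\,u+\sin\theta_i\,w_i$ with $\sin\theta_i\ge0$. The law of cosines gives

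$$0\le\cos\theta_i=\frac{r_i^2-K^2+H^2}{2r_iH}\le\rho_i+\frac12\le\frac34.$$

So $\sin\theta_i\ge1/2$, and $\theta_i$ does not depend on $S$.

**Errors.** Put $h=1/(4\ell)$, and for $a>0$ define

$$\eta_i=\frac{az_i}{\sin\theta_i},\qquad \eta_y=\frac1\ell\sum_{i\le\ell}\eta_i\cos\theta_i,\qquad E(x)=\sum_j\eta_jh\,\chi\Big(\frac{x-\rho_j}h\Big).$$

The bumps have disjoint interiors. Hence $|E'|\le2a$, and $E'$ has Lipschitz constant $O(a/h)$. It follows that $E\in\mathcal A_\alpha$ when $a$ is a small multiple of $dm^{-\alpha}$.

All score errors vanish, and $E'(\rho_j)=\eta_j$. The choice of $\eta_y$ cancels the component along $u$ in (2). This leaves $\Delta_g=a\|W_Sz\|/(2\ell H)$ at state $S$, and likewise at $S'$.

By (3), the error is zero at $S$ and $\Omega(dm^{-\alpha}n^{-1/2})$ at $S'$. The latter exceeds $\epsilon$ when $c$ is small. The family has $2^{\Omega(nm)}$ members, as claimed. ∎

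## Appendix C. Covering Estimates

For a family $\mathcal F$ of scalar or vector-valued functions, let $\operatorname{ent}(\mathcal F,\delta)$ be the logarithm of its covering number by uniform-norm balls of radius $\delta$. Centers are arbitrary. Storing the index of a ball recovers a member at all arguments to accuracy $\delta$.

A uniformly bounded, uniformly Lipschitz family on $[0,1]^k$ has entropy $O(\delta^{-k})$ (Kolmogorov and Tikhomirov, 1959). In the next three lemmas, constants may depend on the exponents.

**Lemma 8 (Summing scales).** *Let $a,\beta>0$ and $0<\gamma_-<\beta/a<\gamma_+$. Suppose that, for all integers $t,w\ge0$, all $\delta>0$ and both $\gamma=\gamma_\pm$,*

$$\operatorname{ent}(\mathcal F_{t,w},\delta)\le B\,2^{\beta t}\big(2^{-at-w/2}/\delta\big)^\gamma.$$

*Then the convergent sums with one term from each family have entropy $O(B\delta^{-\beta/a})$.*

*Proof.* Define the real number $t_0$ by $2^{-at_0}=\delta$. Choose $\eta>0$ with $\gamma_\pm\eta<|\beta-a\gamma_\pm|$. Cover $\mathcal F_{t,w}$ at radius $c\delta\,2^{-\eta|t-t_0|-w/4}$, with $c$ small enough that the radii sum to at most $\delta$. Its entropy is at most a constant times

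$$B\,2^{\beta t_0}\,2^{(\beta-a\gamma)(t-t_0)+\gamma\eta|t-t_0|-\gamma w/4}.$$

Use $\gamma_-$ for $t\le t_0$ and $\gamma_+$ otherwise. These terms sum geometrically to $O(B2^{\beta t_0})$. Sums of centers give the required cover. ∎

When no index $w$ appears below, we take $\mathcal F_{t,w}=\{0\}$ for $w>0$.

**Lemma 9 (Scalar blocks).** *Let $X\subset[-D,D]^m$ and $J\ge D+\int_0^D\sqrt{\operatorname{ent}(X,\theta)}\,d\theta$. Consider the functions $x\mapsto\langle\lambda,x\rangle$ on $X$, where $\lambda\ge0$ and $\sum_i\lambda_i\le1$. For $0<\gamma<2$, their entropy at radius $\delta$ is*

$$O\big(m\,(J/(\sqrt m\,\delta))^\gamma\big).$$

*Proof.* One ball suffices if $\delta\ge D$. Otherwise, put the missing mass of $\lambda$ on an extra coordinate with value zero, and draw $n$ independent coordinates from $\lambda$. By symmetrization and Dudley's bound (1967), the empirical average has expected uniform error $O(J/\sqrt n)$ on $X$. So some sample of size $n\asymp(J/\delta)^2$ has error at most $\delta$.

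There are $\binom{n+m}m$ empirical distributions. Using $\log(1+x)\le x^s/s$ for $0<s\le1$,

$$\log\binom{n+m}m\le n\log\Big(1+\frac mn\Big)+m\log\Big(1+\frac nm\Big)\lesssim m\Big(\frac nm\Big)^{\gamma/2}.\qquad∎$$

**Lemma 10 (Vector blocks).** *Let $n\le2m$. Consider the maps $x\mapsto Vx$ on $[-1,1]^m$, where the columns of $V\in\mathbb R^{n\times m}$ have Euclidean norms summing to at most one. Their entropy at radius $\theta$ is $O(mn^{1-\gamma/2}\theta^{-\gamma})$ for $0<\gamma\le2$, and $O(m\theta^{-\gamma})$ for $\gamma\ge2$.*

*Proof.* One ball suffices if $\theta\ge1$, so assume $\theta<1$. Round the norm of column $i$ up to a positive multiple $\lambda_i$ of $1/m$. Then $\sum_i\lambda_i\le2$, so there are at most $4^m$ choices of $\lambda$.

Write $V=U\operatorname{diag}(\sqrt\lambda)$. We have $\|U\|_F\le1$ and $\|\operatorname{diag}(\sqrt\lambda)x\|\le\sqrt2$. It therefore suffices to cover the Frobenius unit ball in operator norm at radius $\theta/\sqrt2$.

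The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) bounds the entropy of a Euclidean unit ball, in any norm, by $O((\mathbb E\|G\|/\theta)^2)$, where $G$ is standard Gaussian. Here $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt m$. Including the choice of $\lambda$, the total is $O(m/\theta^2)$. This proves the second claim, and also the first when $\theta\ge n^{-1/2}$.

For smaller $\theta$, cover at radius $n^{-1/2}$ and subdivide each ball by the volume bound in dimension $mn$. The total is $O(mn\log(3/(\sqrt n\,\theta)))$, which implies the first claim. ∎

**Hat expansions.** We use the Faber–Schauder expansion of a function $\phi$ on $[0,1]$. Level $0$ consists of $1-x$ and $x$, with coefficients $\phi(0)$ and $\phi(1)$. Level $i\ge1$ has a hat of height one on each dyadic interval of length $2^{1-i}$. Its coefficient is the midpoint value of $\phi$ minus the average of the endpoint values.

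Each level has $\Theta(2^i)$ nonnegative functions whose sum is at most one. For $0<\omega\le2$, the coefficients are $O(2^{-\omega i}\|\phi\|_{(\omega)})$. Here $\|\cdot\|_{(\omega)}$ is the $C^{0,\omega}$ norm for $\omega\le1$ and the $C^{1,\omega-1}$ norm otherwise.

## Appendix D. Construction of the Records

For a profile it suffices to estimate $\Delta_G$ within $\epsilon/4$ and add $\epsilon/4$. Put $\delta=c/\Lambda$ for a small constant $c$. We produce estimates with error $O(d\delta)$.

### D.1 Proof of Proposition 5

**Normalizer and loss.** We have

$$e^{e_j}-1=(e^{E(\rho_j)}-1)e^{-E(\kappa_j)}+(e^{-E(\kappa_j)}-1).$$

Thus $(Z-1)/d$ is a sum of two values of the form

$$(\phi,\psi)\longmapsto\sum_jP_j\phi(\rho_j)\psi(\kappa_j),\qquad \|\phi\|_{(1)},\|\psi\|_{(1)}\lesssim1.$$

Expand $\phi$ and $\psi$ in hats. For levels $(i,l)$, set $t=i+l$ and $w=\min(i,l)$. Their contribution is $\langle\lambda,x\otimes x'\rangle$, where $x,x'$ are the coefficient vectors. The vector $\lambda$ depends only on the state. It has $\Theta(2^t)$ nonnegative entries with sum at most one.

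The tensors have entries bounded by some $D\asymp2^{-t}$. Rounding the $O(2^{t-w})$ entries of $x$ and $x'$ bounds their entropy by $O(2^{t-w}\log(2D/\theta))$ for $\theta\le D$. Lemma 9 therefore applies with $J\asymp2^{-(t+w)/2}$. It gives block entropy

$$O\big(2^t(2^{-t-w/2}/\delta)^\gamma\big),\qquad0<\gamma<2.$$

Apply Lemma 8 with $a=\beta=1$, separately to $i\le l$ and $i>l$. It follows that $O(1/\delta)$ bits determine $Z$ within $O(d\delta)$ for every $E$. Storing $(\rho_y,\kappa_y)$ to accuracy $\delta$ costs $O(\log(1/\delta))$ more bits and proves $N_L^+\lesssim\Lambda$.

The probability and gradient records include this estimate of $Z$, clipped to $[e^{-d},e^d]$. Substituting it into (1) or (2) changes the result by $O(d\delta)$.

**Probability profile.** Consider the functions

$$\Gamma(\rho,\kappa)=d^{-1}\big|e^{E(\rho)-E(\kappa)}-z\big|,\qquad E\in\mathcal A,\quad z\in[e^{-d},e^d].$$

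They are uniformly bounded and uniformly Lipschitz. Their entropy at radius $\theta$ is only $O(1/\theta)$, because it suffices to approximate the univariate function $E/d$ and the scalar $(z-1)/d$.

For $x\in[0,1]^2$, let $x^{(t)}$ be the center of its dyadic square of side $2^{-t}$. Then

$$\Gamma(x)=\Gamma(x^{(0)})+\sum_{t\ge1}\big[\Gamma(x^{(t)})-\Gamma(x^{(t-1)})\big].$$

Term $t$ is constant on each of $4^t$ squares and is bounded by $O(2^{-t})$. As $\Gamma$ varies, it has entropy $O(1/\theta)$. Apply Lemma 9 to the probability masses of these squares, with $J\asymp2^{-t/2}$. The block entropy is

$$O\big(4^t(2^{-3t/2}/\delta)^\gamma\big),\qquad0<\gamma<2.$$

By Lemma 8 with $\beta=2$ and $a=3/2$, a record of $O(\delta^{-4/3})$ bits determines $\sum_jP_j\Gamma(\rho_j,\kappa_j)$ within $\delta$ for every $\Gamma$. Taking $z$ to be the estimate of $Z$ proves $N_P^+\lesssim\Lambda^{4/3}$.

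**Probability contract.** Let $Y=\frac12\sum_jP_j|e_j-\log Z|$. Since $|e_j-\log Z|\le0.02$, the quantities $Y$ and $\Delta_P$ agree within a factor $e^{0.02}$.

Round $\rho_j$ and $\kappa_j$ to multiples of $1/m$, where $m=\lceil1/\delta\rceil$. Form a bipartite graph on two copies of this grid, with an edge of weight $P_j$ for class $j$. Give a radius vertex $\rho$ the value $E(\rho)$. Give a concentration vertex $\kappa$ the value $E(\kappa)+\log z$, where $z$ is the estimate of $Z$. Up to $O(d\delta)$, the number $2Y$ is the weighted sum of absolute differences across edges.

Every weighted graph on $O(m)$ vertices has a reweighted subgraph with $O(m)$ edges that preserves all cuts within $1\%$ (Batson et al., 2012). Integrating over threshold cuts shows that it preserves our sum within $1\%$. Its weights are at most $1.01$, and rounding them to multiples of $m^{-2}$ adds error $O(d/m)$.

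Thus $O(m\log m)$ bits give an estimate within $0.04\Delta_P+\epsilon/10$ of $\Delta_P$. Accepting when the estimate is at most $3\epsilon/4$ gives a contract.

**Prediction.** Put $x_j=(\rho_j,\kappa_j)$ and define, on $[0,1]^2$,

$$Q(x)=\max_j\{q_j-q_*-d\|x-x_j\|_1\}.$$

The function $Q/d$ takes values in $[-2,0]$ and is $1$-Lipschitz for $\|\cdot\|_1$. It can be stored to accuracy $\delta$ in $O(\delta^{-2})$ bits. Since $E(\rho)-E(\kappa)$ is $d$-Lipschitz for the same norm,

$$\Delta_M=\max_{\rho,\kappa}\{Q(\rho,\kappa)+E(\rho)-E(\kappa)\}-e_*.$$

Storing $x_*$ to accuracy $\delta$ completes the record. ∎

### D.2 Proof of Proposition 6

The vector in (2) is a sum of four expressions $\sum_j\phi(\rho_j)\psi(\kappa_j)a_j$:

| $\phi$ | $\psi$ | $a_j$ |
|---|---|---|
| $e^E/Z-1$ | $e^{-E}$ | $P_jR(r_j)u_j$ |
| $1$ | $e^{-E}-1$ | $P_jR(r_j)u_j$ |
| $e^EE'/(ZH)$ | $e^{-E}$ | $P_ju_j$ |
| $E'/H$ | $1$ | $-\mathbf 1_{j=y}u_y$ |

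Replace $Z$ by its stored estimate, so that the decoder knows $\phi$ and $\psi$. In every row, $\sum_j\|a_j\|\le1$ and $\|\phi\|_{(\alpha)}\|\psi\|_{(1+\alpha)}\lesssim d$.

Expand in hats. Levels $(i,l)$ contribute $O(2^{i+l})$ vectors that depend only on the state and have total norm at most one. Their coefficients are $O(d\,2^{-\alpha i-(1+\alpha)l})$.

Assign this block to level $t=i+\lceil3l/2\rceil$. Because $\alpha\le1$, its coefficients are $O(d\,2^{-\alpha t}2^{-l/2})$. Move the factor $2^{-l/2}$ into the vectors. Level $t$ then has $\sum_lO(2^{t-l/2})=O(2^t)$ vectors, of total norm $O(1)$.

After rescaling and padding with zero columns, it remains to estimate

$$\Big\|\sum_{t\ge0}2^{-\alpha t}V_tx_t\Big\| \tag{4}$$

within $\delta$. Here $V_t$ depends only on the state and has $m_t=m_02^t$ columns of total norm at most one, for a constant $m_0$. The decoder knows $x_t\in[-1,1]^{m_t}$.

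Apply Gram–Schmidt to the columns in order of level. This gives a single orthogonal map that places the columns of each $V_t$ in the first $n_t=\min\{p,2m_t\}$ coordinates. The map preserves (4) and need not be stored. Now apply Lemma 10 with $\theta=2^{\alpha t}\delta$.

- **For $\alpha<1/2$,** the block entropy is $O(2^t(2^{-\alpha t}/\delta)^\gamma)$ for every $\gamma\ge2$. Since $1/\alpha>2$, Lemma 8 gives $O(\delta^{-1/\alpha})$.

- **For $\alpha>1/2$, using $n_t\lesssim2^t$,** the block entropy is $O(4^t(2^{-(\alpha+1/2)t}/\delta)^\gamma)$ for $0<\gamma\le2$. Since $4/(1+2\alpha)<2$, Lemma 8 gives $O(\delta^{-4/(1+2\alpha)})$.

- **For $\alpha>1/2$, using $n_t\le p$,** the block entropy is $O(p2^t(2^{-\alpha t}/(\sqrt p\,\delta))^\gamma)$ for $0<\gamma\le2$. Apply Lemma 8 to the blocks multiplied by $\sqrt p$. Since $1/\alpha<2$, it gives $O(p(\sqrt p\,\delta)^{-1/\alpha})$.

Each bound dominates the $O(1/\delta)$ bits used for $Z$.

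Finally, $\mathcal A_{1/2}\subset\mathcal A_\alpha$ for every $\alpha<1/2$. The first case therefore gives the upper bound $\Lambda^{2+o(1)}$ at $\alpha=1/2$. ∎
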